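# One Generator with $n/\exp(\log^{1-\varepsilon} n)$ Fixed Points Forces Polynomial Diameter in $\mathbf S_n$, with Consequences for MAPF with Prescribed Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent pathfinding (MAPF) on directed graphs has polynomially long plans when agents may rotate on every cycle. If only prescribed rotations are available, the question becomes one about the diameter of an arbitrarily generated permutation group. For the alternating and symmetric groups, a polynomial bound is a long-standing conjecture of Babai. It was known to hold when a non-identity generator fixes 37% of the $n$ points. In this paper, it is shown that $n/\exp((\log n)^{1-\varepsilon})$ fixed points suffice, for every fixed $\varepsilon>0$. As a consequence, the conjecture holds for all generating sets that move points along the edges of a planar graph, or of a graph with no $K_p$ minor for $p\le \exp((\log n)^{1-\varepsilon})$. On such graphs, prescribed rotations admit polynomial plans, provided they can produce all even rearrangements of the agents.

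## 1 Introduction

In multi-agent pathfinding, agents occupy distinct nodes of a graph and must reach their goals without collisions. Even on a fully occupied graph they can move, by rotating synchronously along a cycle. Often, however, the available rotations are dictated by the hardware. Think of a warehouse with two conveyor loops that cross each other many times. The floor plan then contains a huge number of cycles, but only two of them can be turned. A single drive may also turn several loops at once.

Kornhauser et al. [15] proved polynomial plan length for single-agent moves on undirected graphs. Nebel [18] established the *Small Solution Hypothesis*, that solvable instances have polynomially long plans, for strongly connected digraphs, also when rotations on all cycles are allowed. He finds two cycles that meet in a single path, builds a 3-cycle from them, and applies a theorem of Driscoll and Furst [8]. With prescribed rotations, the two cycles needed for this may not be available. One then has to bound the diameter of a permutation group whose generators one cannot choose.

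For $\mathbf A_n$ and $\mathbf S_n$, Babai's conjecture [4] predicts a polynomial bound for all generating sets. Helfgott and Seress [10] proved the bound $\exp(O(\log^4 n\log\log n))$; see Eberhard et al. [9] for recent results on other groups. Polynomial bounds in terms of a special generator have needed that generator to fix many points. Driscoll and Furst [8] and McKenzie [17] treated generators that move a bounded number of points. Babai et al. [3] needed one generator fixing 67% of the points, and Bamberg et al. [5] lowered this to 37%. To our knowledge, that is the best published threshold. Jezernik and Miščič [13] recently proved an analogue for $\mathrm{SL}_n(q)$ with a generator of bounded support.

We lower the threshold to $n^{1-o(1)}$. **If a non-identity word of length $\ell$ in generators of $\mathbf A_n$ or $\mathbf S_n$ fixes at least $n/\exp((\log n)^{1-\varepsilon})$ points, then the diameter is at most $\ell\,n^{O(1/\varepsilon)}$ for large $n$** (Theorem 10). We then show that this hypothesis holds automatically when the generators move points along a graph with small separators (Theorem 13). This proves Babai's conjecture for planar Schreier graphs, among others, with no assumption on the individual generators. We do not prove the conjecture in general.

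The proofs in [3, 5] apply a fixed word that shrinks the support of a permutation. We instead alternate between two statements about short words: that there are many of them, and that a random one moves $k$-tuples almost uniformly. Conjugates of an element with many fixed points turn uniformity on $k$-tuples into transitivity on $k\log^{\Omega(1)}n$-tuples. A spectral argument restores uniformity on the longer tuples. Each round lengthens words by a polylogarithmic factor and multiplies $k$ by a polylogarithmic factor, so the total cost is polynomial. The use of almost uniform random words goes back to [3]. Playing the size of a set of permutations against its transitivity is an idea of Pyber [19] and of Helfgott and Seress [10], and Lemma 5 is a version of the conjugation argument in [10].

Section 2 fixes notation. Section 3 passes from uniformity to size, and Section 4 passes back. Section 5 combines the two directions, and Section 6 returns to MAPF. We close with open questions.

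## 2 Notation and Terminology

Logarithms are natural. The letters $c,C,C_0,\dots$ denote positive absolute constants. We fix $0<\varepsilon<1$, and $n$ is always large in terms of $\varepsilon$.

### 2.1 Graph Theory

A *separator* of a graph with $m$ nodes is a set of nodes whose removal leaves components of at most $2m/3$ nodes. A graph is *$(h,\delta)$-separable* if each of its subgraphs, with $m$ nodes say, has a separator of size at most $hm^{1-\delta}$. Planar graphs are $(O(1),1/2)$-separable [16], and graphs without a $K_p$ minor are $(p^{3/2},1/2)$-separable [1].

### 2.2 Permutation Groups

Permutations act on the right on a set $\Omega$ of $n$ points, and $g^x=x^{-1}gx$. We write $\Omega^{(k)}$ for the set of $k$-tuples of distinct points, and $(n)_k=|\Omega^{(k)}|\ge (n/e)^k$. A set of permutations is *$k$-transitive* if every tuple in $\Omega^{(k)}$ is mapped to every other by some member of the set.

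Let $S$ generate $\mathbf A_n$ or $\mathbf S_n$. The *ball* $B(t)$ consists of the products of at most $t$ elements of $S\cup S^{-1}$. The *diameter* is the least $t$ for which $B(t)$ is the whole group. We need the following two results.

**Theorem 1 (Babai, Beals and Seress [3]; see [5, Theorem 1.2]).** *If $S$ contains a non-identity element with at least $3n/4$ fixed points, then the diameter is $O(n^8)$.*

**Theorem 2 (Roichman [20]).** *There are constants $b>0$ and $0<q<1$ such that, for large $n$, each partition $\lambda$ of $n$ and each $g\in \mathbf S_n$ that moves $m$ points satisfy*
$$|\chi_\lambda(g)|\le\chi_\lambda(1)\max(\lambda_1/n,\lambda_1'/n,q)^{bm}.$$

The *level* of the irreducible representation indexed by $\lambda$ is $n-\lambda_1$. The functions on $\Omega^{(k)}$ with mean zero contain exactly the irreducible representations of levels $1,\dots,k$.

### 2.3 Designs

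We call a random permutation $a$ a *$k$-design* if the operator $f\mapsto \mathbb E f(\,\cdot\, a)$ has norm at most $n^{-10k}$ on levels $1,\dots,k$. A set *carries* $a$ if it contains all values of $a$. The inverse of a $k$-design is a $k$-design, and we use three more properties.

* **(D1)** For $j\le k$ and $W,W'\in\Omega^{(j)}$, we have $\Pr[Wa=W']=(1\pm n^{-9k})/(n)_j$.
* **(D2)** The law of $a$ is within $\ell^1$-distance $n^{-9k}$ of a signed measure that acts exactly uniformly on $\Omega^{(k)}$. To see this, delete the Fourier components of levels $1,\dots,k$ and apply Plancherel's formula. The dimensions of these representations sum to at most $n^k$.
* **(D3)** If a distribution on $B(t)$ has norm at most $e^{-\sigma}$ on levels $1,\dots,k$, then the product of $\lceil 10k\log n/\sigma\rceil$ independent samples is a $k$-design.

For constant $k$, a lazy random walk gives a $k$-design in $B(n^{O(k)})$ [5, Lemmas 2.1 and 2.6].

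### 2.4 Multi-Agent Pathfinding

Let all $n$ nodes of a digraph be occupied. A *joint rotation* advances the agents on one or more disjoint directed cycles by one arc. It is thus a permutation of the nodes. A *repertoire* is a set $S$ of joint rotations, and a *plan* is a sequence of members of $S$. Inverses are not available as moves.

**Hypothesis 3 (Small Solution Hypothesis for a class of repertoires).** *Each solvable instance in the class has a plan of length polynomial in $n$.*

Some restriction is needed. A single joint rotation on cycles of distinct prime lengths can have order $e^{\Omega(\sqrt{n\log n})}$. We call a repertoire *universal* if it generates $\mathbf A_n$ or $\mathbf S_n$.

## 3 From Designs to Large Balls

Throughout Sections 3 and 4, $u\in B(\ell)$ is a non-identity element with at least $\beta n$ fixed points, where
$$\beta=\exp(-(\log n)^{1-\varepsilon}).$$
We put $\Lambda=(\log n)^{\varepsilon/2}$. We call $t\ge\ell$ *admissible* if every non-identity element of $B(2t)$ has fewer than $3n/4$ fixed points. Distinct elements of $B(t)$ then agree on fewer than $3n/4$ points. By Theorem 1, our task is to show that admissible lengths are bounded by $\ell$ times a polynomial.

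The first lemma is the only one that needs the many fixed points of $u$.

**Lemma 4.** *Let $t$ be admissible, and let $B(t)$ carry a $k$-design with $100\le k\le n^{1-1/\log\log n}$. Then $B(t\log^2 n)$ is $K$-transitive for $K=\lceil k\Lambda\rceil$.*

*Proof.* Put $\Delta=\log(n/k)\ge \log n/\log\log n$ and $s=\lfloor k\Delta/(40\log n)\rfloor$. Then $1\le s\le k/40$ and $K/s=O(\Lambda\log\log n)$. Let $a$ be the design. We show that most tuples of length below $K$ can be held fixed by a conjugate of $u$ while any $s$ other points are sent to any $s$ further places.

Fix disjoint $Y,Y'\in\Omega^{(s)}$. Let $\Omega'$ consist of the other $n'=n-2s$ points. Since $u$ moves more than $n/4$ points, the event $Yu^a=Y'$ has probability at least $n^{-2s}/2$. Condition on this event, and let $F\subseteq\Omega'$ be the set of fixed points of $u^a$. Let $F_0$ be a uniformly random subset of $\Omega'$ of the same size. For $T\in(\Omega')^j$, put
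$$f(T)=\Pr[T\subseteq F],\qquad f_0(T)=\Pr[T\subseteq F_0].$$
For $j\le K$ we have $f_0\ge(\beta/2)^j$. For $j\le k-2s$, (D1) gives $|f-f_0|\le n^{-8k}$.

Let $\xi=|F\cap F'|/n'$, where $F'$ is an independent copy of $F$. Define $\xi_0$ from $F_0$ in the same way. Expanding the square gives, for every $j$,
$$\mathbb E_{T\in(\Omega')^j}(f(T)-f_0(T))^2=\mathbb E\xi^j-\mathbb E\xi_0^j. \tag{1}$$

Let $q$ be the largest even integer not exceeding $k-2s$, so that $q\ge0.9k$. By (1), the first $q$ moments of $\xi$ and $\xi_0$ differ by at most $n^{-16k}$. Put $z_0=\mathbb E\xi_0$. For $q<j\le K$, Taylor's theorem at $z_0$ gives a polynomial $P$ of degree $q$ with
$$z^j\le P(z)\le z^j+2\tbinom jq(z-z_0)^q\qquad(0\le z\le1).$$
Its coefficients have absolute sum at most $n^{2k}$. Hoeffding's inequality for the hypergeometric distribution [11] gives $\mathbb E(\xi_0-z_0)^q\le2(k/n)^{q/2}$. Moreover, $\binom jq\le(4\Lambda)^k=e^{o(k\Delta)}$. So for all $j\le K$, the quantity (1) is at most
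$$4(4\Lambda)^k e^{-0.45k\Delta}+n^{-14k}\le e^{-0.4k\Delta}.$$
Consequently, at most $n^j(2/\beta)^{2j}e^{-0.4k\Delta}$ tuples $T$ have $f(T)=0$.

Call $T\in\Omega^{(j)}$ *good* if, for all disjoint $Y,Y'\in\Omega^{(s)}$ that avoid $T$, some element of $B(3t)$ fixes $T$ and maps $Y$ to $Y'$. There are at most $n^{2s}\le e^{0.05k\Delta}$ pairs $(Y,Y')$, and $K\log(2e/\beta)=o(k\Delta)$. Hence the fraction of tuples that are not good is at most $e^{-0.3k\Delta}\le n^{-12}$. In particular, there is a tuple $W^*\in\Omega^{(K)}$ all of whose prefixes are good.

Any $W\in\Omega^{(K)}$ can now be mapped to $W^*$ in blocks of $s$ entries. While the finished prefix is held fixed, send the next block to $s$ unused points, and from there to its target. This takes $2\lceil K/s\rceil$ elements of $B(3t)$. Any two tuples can be joined through $W^*$, which proves the claim. ∎

When $k$ is close to $n$, we settle for a constant-factor gain.

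**Lemma 5.** *Let $t$ be admissible, and let $B(t)$ carry a $k$-design with $n^{1-1/\log\log n}<k\le3n/4$. Then $|B(4t)|\ge n^{1.08k}$.*

*Proof.* Let $T$ be a set of $m=\lceil0.99k\rceil$ points, and let $L=\lfloor k/200\rfloor$. Condition the design on fixing $T$ pointwise. By (D1), the expected number of other points in cycles of length at most $L$ is at most $L+1$. So some $v\in B(t)$ fixes $T$ pointwise and has at most $n/10$ other points in such cycles.

Choose $T_1\subseteq T$ of size $\lfloor k/10\rfloor$. For each permutation of $T_1$, choose $x\in B(t)$ that induces it and fixes $T\setminus T_1$ pointwise. Each $v^x$ fixes $T$ pointwise.

Mark one point in each cycle of $v$ of length greater than $L$. Suppose that $v^x=v^{x'}$ and that $x,x'$ agree on the marked points. Then $xx'^{-1}$ commutes with $v$, so it fixes these cycles pointwise. It also fixes $T\setminus T_1$. This amounts to at least $0.8n$ points, so $x=x'$.

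Thus at least $\lfloor k/10\rfloor!\,n^{-n/L}$ elements of $B(3t)$ fix $T$ pointwise. Since $B(t)$ is $m$-transitive,
$$|B(4t)|\ge (n)_m\lfloor k/10\rfloor!\,n^{-n/L}=n^{(1.09-o(1))k}.$$
∎

The next lemma gets the process started.

**Lemma 6.** *Fix a constant $C_1$. There is $t_0\le\ell n^{O(1/\varepsilon)}$ such that, if $t_0$ is admissible, then $B(t_0)$ carries a $100$-design and $|B(t_0)|\ge n^{C_1\log n}$.*

*Proof.* Put $D=\lceil C_1\log n\rceil$. Start with a $100$-design in $B(\ell n^{O(1)})$, and assume that all lengths arising below are admissible. Suppose $B(t)$ carries a $k$-design with $100\le k<2D$. By Lemma 4, $B(t_1)$ is $K$-transitive, where $t_1=t\log^2n$ and $K=\lceil k\Lambda\rceil$. If $K\ge2D$, or if $|B(2^Dt_1)|\ge n^D$, we are done.

Otherwise, $|B(2t')|\le n|B(t')|$ for some $t'=2^it_1$ with $i<D$. Let $W,W'\in\Omega^{(K)}$. At least $|B(t')|/(n)_K$ elements of $B(t')$ map $W$ to one and the same tuple, and an element of $B(t')$ maps that tuple to $W'$. So a uniform element of $B(2t')$ maps $W$ to $W'$ with probability at least $1/(n\,(n)_K)$. Its norm on levels $1,\dots,K$ is therefore at most $1-1/n$. By (D3), $B(tn^{O(1)})$ carries a $K$-design.

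After $O(1/\varepsilon)$ such rounds, we have $K\ge2D$. ∎

## 4 From Large Balls to Designs

We give two ways of raising the level of a design. The first adds one level and works for small $k$. The second adds many levels, but needs $k$ to be at least of order $\log n/\log\log n$.

### 4.1 One Level at a Time

Call a random permutation *$q$-uniform* if it maps each tuple in $\Omega^{(q)}$ to each other with probability $(1\pm n^{-50})/(n)_q$. We use the following observation twice.

**(U)** Let $b$ be $q$-uniform, let $f\ge0$ be a function on $\Omega^{(q)}$ with mean $\bar f$, and let $\zeta\ge n^{-50}$. If $\mathbb E\|f-f(\cdot\, b)\|_1\le\zeta\|f\|_1$, then $\|f-\bar f\|_1\le2\zeta\|f\|_1$ by convexity. So for $0<\alpha\le1$, the tuples where $f>(1+\alpha)\bar f$ carry a fraction $O(\zeta/\alpha)$ of the sum of $f$.

The next lemma says that a homogeneous relation has few approximate automorphisms that are far apart.

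**Lemma 7.** *Let $R\subseteq\Omega^{(7)}$ be nonempty and of density at most $0.55$. Let $b$ be $6$-uniform. Let $X$ be uniform on a set $\mathcal X$ of permutations, any two of which agree on fewer than $0.8n$ points. Suppose that*
$$\mathbb E|Rb\triangle R|\le\zeta|R|\quad\text{and}\quad\mathbb E|RX\triangle R|\le\zeta|R|,\qquad\text{where }\zeta=\log^{-4}n.$$
*Then $|\mathcal X|\le n^{C_2\log n}$.*

*Proof.* We use $R$ and $O(\log n)$ chosen points to define functions that distinguish almost all points. The images of the chosen points will then determine a typical $X$. All moments computed with $b$ involve at most six points and polynomially bounded terms, so the error $n^{-50}$ can be ignored.

*Step 1: regular digraphs.* For $p\in\Omega^{(5)}$, let $R_p$ be the digraph $\{(y,z):(p,y,z)\in R\}$. Apply (U) with $\alpha=\sqrt\zeta$ to the out-degrees and to the in-degrees, viewed as functions on $\Omega^{(6)}$. Delete the tuples that contribute to an excessive degree. We obtain an integer $1\le D\le0.6n$ and a number $\eta=O(\log^{-2}n)$ with the following properties.

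* All degrees in all $R_p$ are at most $D$.
* The average number of arcs in $R_p$ is at least $(1-\eta)Dn$.
* Both invariance assumptions hold with $\eta$ in place of $\zeta$.

Let $x$ be a product of one or two independent copies of $b$, and let $p$ be uniform. Put
$$\Gamma=(Rx)_p,\qquad \Gamma^X=(RxX^{-1})_p.$$
The digraph $\Gamma$ is the image under $x$ of $R_{p'}$, where $p'=px^{-1}$ is uniform and independent of $x$. The digraph $\Gamma^X$ is the preimage under $X$ of $(Rx)_{pX}$. By the triangle inequality,
$$\mathbb E|\Gamma\triangle\Gamma^X|=O(\eta Dn). \tag{2}$$

*Step 2: growing a set.* Let $r\ge0$ be maximal with $Q:=(2D)^r\le n/100$. Then $V:=QD/n>1/200$.

Fix one sample $b_0$ of $b$. Draw $2r$ digraphs as above, each with a fresh $p$ and with $x=b'b_0$ for a fresh copy $b'$ of $b$. Let $E_0=\{y_0\}$ with $y_0$ uniform. Let $E_{i+1}$ be the union of the out-neighborhoods of $E_i$ in the next two digraphs. Define $E_i^X$ in the same way from $y_0$ and the digraphs $\Gamma^X$. Put $E=E_r$ and $E^X=E_r^X$.

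The degree bounds give $|E_i|\le(2D)^i$ and $\Pr[y\in E_i\mid b_0]\le(2D)^i/n$ for each $y$. Given $E_i$, the expected number of arcs out of $E_i$ in the next two digraphs is at least $2(1-\eta)D|E_i|$. The expected number of pairs of these arcs with a common head is at most $(2D|E_i|)^2/n$. Therefore,
$$\mathbb E|E|/Q\ge1-r\eta-2Q/n\ge0.97.$$
So $|E|\ge Q/2$ with probability at least $0.94$.

Each point of $E_{i+1}\triangle E_{i+1}^X$ is the head of an arc of some $\Gamma^X$ that starts in $E_i\triangle E_i^X$, or of an arc of some $\Gamma\triangle\Gamma^X$ that starts in $E_i$. Using (2) and induction, we get
$$\mathbb E|E\triangle E^X|=O(r\eta Q)=o(Q). \tag{3}$$

*Step 3: test functions.* Put $w=1_E-|E|/n$ and $w^X=1_{E^X}-|E^X|/n$. Draw $m=\lceil C\log n\rceil$ more digraphs $\Gamma_1,\dots,\Gamma_m$, each with a fresh $p$ and with $x$ a fresh copy of $b$. View them as matrices, and put
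$$v_l=w\Gamma_l,\qquad v_l^X=w^X\Gamma_l^X.$$
If a vector $h$ has sum zero and is relabelled by a $2$-uniform permutation, then for any fixed matrix $M$, the expected squared Euclidean norm of $hM$ is $\|h\|^2\|M\|_{\rm HS}^2/(n-1)$. We apply this to both terms of
$$v_l-v_l^X=w(\Gamma_l-\Gamma_l^X)+(w-w^X)\Gamma_l^X.$$
In the first term, the relabelling comes from $b_0$. In the second, it comes from the copy of $b$ in $\Gamma_l$. With (2) and (3), this gives
$$\mathbb E\|v_l-v_l^X\|^2=o(QD)=o(Vn). \tag{4}$$

*Step 4: separation.* Fix $E$ with $Q/2\le|E|\le Q$, and fix distinct $z,z'\notin E$. Put
$$Z=v_l(z)-v_l(z'),\qquad \alpha(y)=\Gamma_l(y,z)-\Gamma_l(y,z').$$
The first four moments of $Z$ involve at most six points, so we may take $b$ to be uniform. Condition on $\Gamma_l$ up to a relabelling of the points other than $z,z'$.

Then $Z$ has conditional mean $O(1)$. Its deviation from this mean is the difference of two centered hypergeometric variables, whose means before centering are at most $2V$. Hence $\mathbb EZ^4=O(V^2)$.

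The conditional variance of $Z$ is at least
$$\frac{0.9|E|}{n}\Big(\sum\alpha(y)^2-\frac{(\sum\alpha(y))^2}{n-2}\Big),$$
with sums over $y\ne z,z'$. By Step 1,
$$\mathbb E\sum\alpha(y)^2\ge2(1-\eta)D-\frac{2D^2+2D}{n-1}\ge0.7D.$$
Also, $|\sum\alpha(y)|\le D$ and $\mathbb E|\sum\alpha(y)|=o(D)$, since the in-degrees are nearly constant. Thus $\mathbb EZ^2\ge cV$.

By the Paley–Zygmund inequality, $Z^2\ge cV$ with probability at least $c$. For large $C$, Chernoff's bound and a union bound show that, with probability $1-o(1)$,
$$\frac1m\sum_l(v_l(z)-v_l(z'))^2\ge cV\qquad\text{for all distinct }z,z'\notin E. \tag{5}$$

*Step 5: counting.* By (4) and Markov's inequality, we can fix all choices other than $X$ so that (5) holds and half of the $X\in\mathcal X$ satisfy $\frac1m\sum_l\|v_l-v_l^X\|^2=o(Vn)$.

Suppose two such permutations $X,X'$ agree on $y_0$ and on all the chosen tuples $p$. The function $z\mapsto v_l^X(zX^{-1})$ depends on $X$ only through the images of these points. So $g=XX'^{-1}$ satisfies $v_l^{X'}(zg)=v_l^X(z)$, and hence
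$$\frac1m\sum_l\sum_z(v_l(z)-v_l(zg))^2=o(Vn).$$
By (5), $g$ moves at most $2|E|+o(n)<0.2n$ points. So $X=X'$. We conclude that $|\mathcal X|\le2n^{1+5(2r+m)}=n^{O(\log n)}$. ∎

**Lemma 8.** *Put $C_1=C_2+2$. Let $t$ be admissible, let $B(t)$ carry a $k$-design with $100\le k\le\log n$, and let $|B(t)|\ge n^{C_1\log n}$. Then $B(t\log^{O(1)}n)$ carries a $(k+1)$-design.*

*Proof.* Let $a$ be the design, let $X$ be uniform on $B(t)$, and put $\zeta'=1/(10\log^4n)$. We claim that every nonempty $R\subseteq\Omega^{(k+1)}$ of density at most $1/2$ satisfies
$$\mathbb E|Ra\triangle R|+\mathbb E|RX\triangle R|\ge\zeta'|R|.$$
Given the claim, Cheeger's inequality [12] shows that the lazy walk with steps $a$, $a^{-1}$ and $X$ has spectral gap $\Omega(\zeta'^2)$. The lemma then follows from (D3).

Suppose $R$ violates the claim. For $\Sigma\in\Omega^{(k-6)}$, let $R_\Sigma$ be the set of $7$-tuples that extend $\Sigma$ to an element of $R$. Let $a'$ be a conditionally independent copy of $a$ given $\Sigma a$, and define $X'$ from $X$ in the same way. Both $b=aa'^{-1}$ and $XX'^{-1}$ fix $\Sigma$. By (D1), $b$ is $6$-uniform on $\Omega\setminus\Sigma$. The triangle inequality gives
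$$\sum_\Sigma\Big(\mathbb E|R_\Sigma b\triangle R_\Sigma|+\mathbb E|R_\Sigma XX'^{-1}\triangle R_\Sigma|\Big)\le2\zeta'|R|.$$

By (U), the sets $R_\Sigma$ of density at most $0.55$ account for a fraction $1-o(1)$ of $R$. So for one of them, which is nonempty, the summand is at most $3\zeta'|R_\Sigma|$.

With probability at least $3/4$, at least $|B(t)|/(4n^k)$ elements of $B(t)$ agree with $X'$ on $\Sigma$. By Markov's inequality, we can fix such an $X'$ for which $\mathbb E_X|R_\Sigma XX'^{-1}\triangle R_\Sigma|\le6\zeta'|R_\Sigma|$. The resulting permutations $XX'^{-1}$ of $\Omega\setminus\Sigma$ contradict Lemma 7. ∎

### 4.2 Many Levels at Once

We recall a consequence of the spectrum of the Johnson scheme [7].

**(J)** Let $U$ be a uniform $d$-subset of $\Omega$, and suppose that $\mathbb E[\psi(U)\mid U\supseteq I]=0$ for all $q$-sets $I$. Then for a uniform $i$-set $\Sigma$ with $i\le d$,
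$$\mathbb E_\Sigma\big(\mathbb E[\psi(U)\mid U\supseteq\Sigma]\big)^2\le(i/d)^{q+1}\,\mathbb E\psi^2.$$

Indeed, the $j$-th squared singular value of this conditional expectation is $\frac{(i)_j(n-d)_j}{(d)_j(n-i)_j}\le(i/d)^j$.

**Lemma 9.** *Let $k<K<d$ and $1\le s\le\min(k/4,\,n/\log n)$ be integers with*
$$(K/d)^{k/2}\le n^{-8s}\qquad\text{and}\qquad s^2\log n\ge C_0K,$$
*where $C_0$ is a sufficiently large constant. Let $t$ be admissible, let $B(t)$ carry a $k$-design, and let $|B(t)|\ge n^{d+s}$. Then $d<3n/4$, and $B(t')$ carries a $K$-design for some $t'=O(t(K/s)^2\log n)$.*

*Proof.* Two distinct elements of $B(t)$ agree on $d$ points, so $d<3n/4$.

Let $a$ be the design, let $X$ be uniform on $B(t)$, and put $x=aX$. Let $P$ be the averaging operator of $xx_1^{-1}$, where $x_1$ is an independent copy of $x$. It is positive semidefinite. Write $\mu_j$ for its largest eigenvalue on level $j$. For $1\le j\le k$, we have $\mu_j\le n^{-20k}$.

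Fix $k<j\le K$, and let $f$ be an eigenfunction of level $j$ on $\Omega^{(j)}$ with eigenvalue $\mu=\mu_j$. Norms in this proof refer to uniform probability measures, and $\|f\|=1$. Split each tuple as $W=(\Sigma,Y)$ with $|Y|=s$, and put $f_\Sigma=f(\Sigma,\cdot)$.

Each $f_\Sigma$ has level exactly $s$ for $\mathrm{Sym}(\Omega\setminus\Sigma)$. This follows from the branching rule, since components of smaller level induce to representations of level less than $j$.

*Step 1: reduction to permutations that fix $\Sigma$.* Let $W$ be uniform. Given $\Sigma$, let $U\supseteq\Sigma$ be a uniform $d$-set, independent of $Y$. Let $X'$ be uniform among the elements of $B(t)$ that agree with $X$ on $Ua$. Put $g=aXX'^{-1}a^{-1}$. This permutation fixes $U$ pointwise.

We have $\mu=\mathbb E\big(\mathbb E[f(W)\mid Wx]\big)^2$. Conditioning also on $a$, $U$, $\Sigma$ and $x|_U$ can only increase this quantity. Under that conditioning, $X$ is uniform among the elements with the given restriction to $Ua$. Hence
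$$\mu\le\mathbb E\,f(\Sigma,Y)f(\Sigma,Yg)=\mathbb E_\Sigma\langle f_\Sigma,M_\Sigma f_\Sigma\rangle, \tag{6}$$
where $M_\Sigma(Y,Y')=\Pr[Yg=Y'\mid\Sigma]$.

*Step 2: most $M_\Sigma$ contract.* Define $M_\Sigma^0$ in the same way, but with $a$ uniform on $\mathbf S_n$. In that case, the law of $g$ given $\Sigma$ is invariant under conjugation by $\mathrm{Sym}(\Omega\setminus\Sigma)$. Moreover, $\Pr[g=1]\le n^d/|B(t)|\le n^{-s}$, and if $g\neq1$, then $g$ moves more than $n/4$ points. Theorem 2, applied on the at least $n/4$ points outside $\Sigma$, shows that $M^0_\Sigma$ has norm at most $e^{-bs/4}+n^{-s}$ on level $s$.

Fix $Y,Y'\in\Omega^{(s)}$. The probability $\psi(U)=\Pr[Yg=Y'\mid U]$ has the form $\mathbb E_a\,\psi_1(Ua,Ya,Y'a)$, where $\psi_1$ takes values in $[0,1]$ and does not depend on $a$. Its average over the sets $U$ that contain a given $(k-2s)$-set depends only on how $a$ acts on at most $k$ points.

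Let $\psi^0$ be the corresponding function for uniform $a$. By (D2), after a change of at most $n^{-9k}$ in each value, $\psi-\psi^0$ satisfies the hypothesis of (J) with $q=k-2s\ge k/2$. So, summing over the entries,
$$\mathbb E_\Sigma\sum_{Y,Y'}\big(M_\Sigma(Y,Y')-M^0_\Sigma(Y,Y')\big)^2\le n^{2s}\cdot2n^{-8s}.$$
Call $\Sigma$ *bad* if $M_\Sigma-M_\Sigma^0$ has operator norm greater than $n^{-s}$. The fraction of bad tuples is at most $2n^{-4s}$. With $\varphi(\Sigma)=\|f_\Sigma\|$, inequality (6) becomes
$$\mu\le e^{-bs/4}+2n^{-s}+\|\varphi1_{\rm bad}\|^2. \tag{7}$$

*Step 3: $f$ cannot concentrate on bad tuples.* Since $Pf=\mu f$, the triangle inequality gives $\mu\varphi\le P\varphi$ pointwise on $\Omega^{(j-s)}$. So $\varphi\le\mu^{-r}P^r\varphi$ for all $r$. Put $\mu'=\max_{1\le i\le j-s}\mu_i$. The function $P^r\varphi$ is within distance $\mu'^r$ of a constant that is at most $1$. Hence
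$$\|\varphi1_{\rm bad}\|\le2n^{-2s}\mu^{-r}+(\mu'/\mu)^r. \tag{8}$$

*Step 4: induction.* Put $N=\lceil K/s\rceil$, $\kappa=s^2/K$ and $\sigma=c\kappa$, for a small constant $c$. We show by induction on $0\le i\le N$ that
$$\mu_j\le e^{-2\sigma+i\sigma/N}\qquad\text{for }1\le j\le\min(K,k+is).$$
This holds for $i=0$. Suppose it holds for $i-1$, but fails for $i$ and some $j$. Then $\mu>e^{-2\sigma}$ and $\mu'/\mu\le e^{-\sigma/N}$.

Take $r=\lceil s\log n/(4\sigma)\rceil$. Then $\mu^{-r}\le n^s$ and $(\mu'/\mu)^r\le n^{-\kappa/8}$. By (7) and (8),
$$\mu\le e^{-bs/4}+2n^{-s}+(2n^{-s}+n^{-\kappa/8})^2.$$
If $\kappa\le1$, the right side is at most $e^{-b/4}+2e^{-C_0/4}+o(1)$. If $1<\kappa\le s$, it is at most $e^{-b\kappa/4}+O(n^{-\kappa/4})$. In both cases it is below $e^{-2\sigma}$, provided $c$ is small and $C_0$ is large. This is a contradiction.

So $P$ has norm at most $e^{-\sigma}$ on levels $1,\dots,K$, and (D3) finishes the proof. ∎

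## 5 The Diameter Bound

We can now combine the two directions.

**Theorem 10.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon<1$ and $n\ge n_0(\varepsilon)$, and let $S$ generate $\mathbf A_n$ or $\mathbf S_n$. If some non-identity element of $B(\ell)$ has at least $n/\exp((\log n)^{1-\varepsilon})$ fixed points, then the diameter is at most $\ell n^{C/\varepsilon}$.*

*Proof.* Suppose that $t^*=\ell n^{C'/\varepsilon}$ is admissible, where $C'$ is a large constant. We construct $k$-designs for increasing $k$, all within $B(t^*)$, until we reach a contradiction. Lemma 6 supplies a ball of radius $\ell n^{O(1/\varepsilon)}$ that has at least $n^{C_1\log n}$ elements and carries a $100$-design. Each *round* below multiplies the radius by $\log^{O(1)}n$.

1. *Levels up to $k_0=\lceil80\log n/(\varepsilon\log\log n)\rceil$.* Apply Lemma 8 at most $k_0$ times.

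2. *Levels $k_0\le k\le n^{1-1/\log\log n}$.* By Lemma 4, the ball grows to at least $n^{k\Lambda/2}$ elements. Apply Lemma 9 with
$$d=\lfloor k\Lambda/4\rfloor,\qquad s=\Big\lfloor\frac{\varepsilon k\log\log n}{80\log n}\Big\rfloor,\qquad K=\min(2ks,\lfloor k\sqrt\Lambda\rfloor).$$
Its hypotheses hold because $\log(d/K)\ge\frac\varepsilon5\log\log n$ and $s\log n\ge\varepsilon k\log\log n/160\ge2C_0k$. Also, $K/s=O(\log^2n)$. Each round at least doubles $k$. Once $k\ge\log^2n$, each round takes $k$ to $\lfloor k\sqrt\Lambda\rfloor$. So this range takes $O(\log n/(\varepsilon\log\log n))$ rounds.

3. *Levels $k>n^{1-1/\log\log n}$.* By Lemma 5, the ball grows to at least $n^{1.08k}$ elements. Apply Lemma 9 with
$$d=\lfloor1.07k\rfloor,\qquad K=\lfloor1.03k\rfloor,\qquad s=\lfloor k/(500\log n)\rfloor.$$
Each round multiplies $k$ by at least $1.02$. Within $O(\log n/\log\log n)$ rounds we reach $d\ge3n/4$, which contradicts Lemma 9.

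There are $O(\log n/(\varepsilon\log\log n))$ rounds in total. They multiply the radius by $n^{O(1/\varepsilon)}$, so all radii are indeed below $t^*$.

Hence $t^*$ is not admissible, and $B(2t^*)$ contains a non-identity element with at least $3n/4$ fixed points. Add this element to $S$ and apply Theorem 1. ∎

Two special cases are worth recording. The first replaces the 3-cycle in the theorem of Driscoll and Furst, as used in [18], by a cycle that may contain all but $o(n)$ points.

**Corollary 11.** *Let $n\ge n_0(\varepsilon)$, and let $S$ generate a primitive group of degree $n$. If some word of length $\ell$ is a single cycle of length between $2$ and $n-n/\exp((\log n)^{1-\varepsilon})$, then the diameter is at most $\ell n^{O(1/\varepsilon)}$.*

*Proof.* By a theorem of Jones [14], which uses the classification of finite simple groups, a primitive group containing a cycle with at least three fixed points contains $\mathbf A_n$. Apply Theorem 10. ∎

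**Corollary 12.** *Let $n\ge n_0(\varepsilon)$, and let $S$ generate $\mathbf A_n$ or $\mathbf S_n$. If some generator has order greater than $n$ and at most $\exp((\log n)^{1-\varepsilon})$ different cycle lengths, then the diameter is at most $n^{O(1/\varepsilon)}$.*

*Proof.* The cycles of some length $m\le n$ cover at least $\beta n$ points. The $m$-th power of the generator fixes these points and is not the identity. ∎

## 6 Prescribed Rotations

We now show that on graphs with small separators, the fixed points come for free. We use the following finite form of Gromov's theorem, due to Breuillard, Green and Tao [6, Section 11].

**(G)** For each $\alpha$ there is $r_0(\alpha)$ such that, if $|B(r)|\le r^\alpha$ for some $r\ge r_0(\alpha)$, then the generated group has a normal subgroup $N\subseteq B(r)$ and a subgroup $G_1\supseteq N$ of index $O_\alpha(1)$ with $G_1/N$ nilpotent.

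**Theorem 13.** *Let $0<\varepsilon,\delta<1$ and $n\ge n_0(\varepsilon,\delta)$. Consider an $(h,\delta)$-separable graph on $n$ nodes with $h\le\exp((\log n)^{1-\varepsilon})$. Let $S$ generate the alternating or symmetric group on its nodes, and suppose each generator maps each node to itself or to a neighbor. Then the diameter is at most $n^{O(1/\varepsilon)}$.*

*Proof.* Put $r=\lceil\exp((\log n)^{1-\varepsilon})\rceil$ and $V=r^{3/\delta}$. Remove separators recursively until all components have at most $V$ nodes. When a piece with $m$ nodes is split, charge $hm^{-\delta}$ to each of its nodes. The charges to any one node are bounded by a geometric series. So the set $Z$ of removed nodes has size $O_\delta(hn/V^\delta)=O_\delta(n/r^2)$.

Under a word of length at most $r$, at most $(r+1)|Z|\le n/2$ nodes have a trajectory that meets $Z$. All other nodes stay in their components. Let $g$ be uniform on $B(r)$, and put $p(y,z)=\Pr[yg=z]$. The at most $nV$ pairs $(y,z)$ within a component have total weight at least $n/2$. By the Cauchy–Schwarz inequality, two independent samples agree on
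$$\sum_{y,z}p(y,z)^2\ge \frac{n}{4V}$$
nodes on average.

We claim that $|B(r)|\ge8V$. Otherwise (G) applies with $\alpha=4/\delta$. For large $n$, the subgroup $G_1$ contains $\mathbf A_n$. Since $\mathbf A_n$ is perfect, it lies in $N\subseteq B(r)$. This contradicts $|B(r)|<8V$.

So pairs of equal samples contribute at most $n/(8V)$ to the average. Some distinct $g,g'\in B(r)$ therefore agree on at least
$$n/(8V)\ge n/\exp((\log n)^{1-\varepsilon/2})$$
nodes. Apply Theorem 10 to $gg'^{-1}$, with $\varepsilon/2$ in place of $\varepsilon$. ∎

It remains to eliminate inverse moves.

**Theorem 14.** *Fix $0<\varepsilon,\delta<1$. The Small Solution Hypothesis is true for universal repertoires that satisfy at least one of the following conditions:*

1. *Some non-identity joint rotation in the repertoire leaves at least $n/\exp((\log n)^{1-\varepsilon})$ agents in place.*
2. *The underlying graph is $(\exp((\log n)^{1-\varepsilon}),\delta)$-separable.*

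*In particular, it is true for all universal repertoires on planar digraphs, and on digraphs whose underlying graph has no $K_p$ minor for some $p\le\exp((\log n)^{1-\varepsilon})$.*

*Proof.* Theorems 10 and 13 give a polynomial bound $t$ on the diameter. By a theorem of Babai [2, Theorem 1.4], every element of a finite group $G$ of diameter $t$ is a product of $O(t^2\log^3|G|)$ generators, without inverses. Such a product is a plan. For the last statement, use the separator theorems of Section 2.1 with $\varepsilon/2$ in place of $\varepsilon$. ∎

## 7 Conclusion and Outlook

The Small Solution Hypothesis does not depend on the freedom to rotate on every cycle. For universal repertoires on planar graphs, it holds however the available loops are laid out and coupled. The reason is that $n/\exp((\log n)^{1-\varepsilon})$ fixed points of one short non-identity word force polynomial diameter in $\mathbf A_n$ and $\mathbf S_n$. A counterexample to Babai's conjecture for these groups would therefore have to act almost freely: for every fixed $\varepsilon$, all its non-identity words of polynomial length would eventually have fewer fixed points than this.

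Several questions remain. We have not optimized the exponents, and the proof does not provide a polynomial-time algorithm for finding plans. Two rotations along Hamiltonian cycles of an arbitrary digraph are not covered in general. Finally, it would be interesting to lower the threshold to $n^{1-c}$. At that threshold, the method of Lemma 4 gains only a constant factor per round, while Lemma 9 costs a polylogarithmic one.
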